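# Size and conditioning of reductions from circular cone absolute value equations to standard ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many unknowns are needed to replace an absolute value equation $Ax+B|x|_\theta=b$ over a product of circular cones in $\mathbb R^n$ by a standard one, $\xi-S|\xi|=Pb$. The replacement must have relative accuracy $\varepsilon$ for all right-hand sides, and its conditioning must stay bounded as $\varepsilon\to0$.

Suppose that $\|A^{-1}B\|_2\le\rho<1$ and that the cones have dimension at most $d$, where $d\ge3$. Then $O\big(n\log\frac d{(1-\rho)\varepsilon}\big)$ unknowns suffice, and the margin $1-\|S\|_2$ is smaller than $1-\rho$ by at most a factor $O\big(\log^2\frac d{1-\rho}\big)$. The order $n\log(1/\varepsilon)$ cannot be improved in general.

If a prescribed bound $\|S\|_p\le c$ is required, the answer depends on the norm. For $1<p<\infty$, logarithmic size is possible for every $c>0$, provided that $\|A^{-1}B\|_p$ is small in terms of $p$, $c$ and $d$. For $p\in\{1,\infty\}$ the same holds when $c>1/2$. When $c<1/2$, however, the size must grow at least as a power of $1/\varepsilon$, no matter how small $B$ is, as long as $B$ acts on a cone of dimension at least three.

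**Keywords:** Absolute value equations; circular cone; polyhedral approximation; singular value condition; lower bounds

## 1. Introduction

We consider the absolute value equation associated with circular cones (CCAVE),
$$Ax+B|x|_\theta=b,\qquad A,B\in\mathbb R^{n\times n}. \tag{1}$$
Here $0<\theta<\pi/2$, and the underlying cone is $\mathcal L_\theta=\mathcal L_\theta^{n_1}\times\cdots\times\mathcal L_\theta^{n_r}$, where $n_1+\cdots+n_r=n$ and
$$\mathcal L_\theta^{m}=\{(t,w)\in\mathbb R\times\mathbb R^{m-1}:\ \|w\|_2\le t\tan\theta,\ t\ge0\}.$$
The vector $|x|_\theta$ is the projection of $x$ onto $\mathcal L_\theta$ plus the projection of $-x$ onto the dual cone. We reserve $|\cdot|$ for entrywise absolute values and put $d=\max\{3,n_1,\dots,n_r\}$.

Miao, Yang and Hu [10] studied (1) as a generalization of the standard absolute value equation (AVE). They proved that the generalized Newton method is well defined under the singular value condition $\sigma_{\min}(A)>\sigma_{\max}(B)$, and that it converges under further assumptions. Their condition gives $\|T\|_2<1$ for $T=A^{-1}B$. Writing $b$ for $A^{-1}b$, we work with
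$$x+T|x|_\theta=b \tag{2}$$
and denote its solution by $X(b)$.

More is known about the standard AVE $\xi-S|\xi|=a$. Newton's method converges globally if $\|S\|_2<1/4$ [9] or $\|S\|_2<1/3$ [1], and also if the spectral radius of $|S|$ is below $1/3$ [6]. Bounds on $\|S\|_\infty$ lead to finite algorithms that work with signs [4, 12]. In particular, $\|S\|_\infty<1/2$ permits direct elimination [12]. One could try to improve on [10] by reducing (2) to a standard AVE that satisfies such a condition. This paper determines how far that approach can go.

By a reduction we mean matrices $S\in\mathbb R^{N\times N}$, $P$, $Q$, $D$ such that, for every $b$,
$$\xi-S|\xi|=Pb\quad\Longrightarrow\quad\big\|Db+Q|\xi|-X(b)\big\|\le\varepsilon\|b\|. \tag{3}$$
Its *size* is $N$ and its *amplification* is $\kappa=\|P\|\|Q\|$. A relative residual $\delta$ in the standard AVE changes the output by at most $\kappa\delta\|b\|/(1-\|S\|)$. We want both $\kappa$ and $1/(1-\|S\|)$ to be bounded independently of $\varepsilon$. The bound on $\kappa$ matters, since diagonal scaling makes any strictly triangular $S$ as small as one likes.

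Our results are the following.

* The condition $\|T\|_2<1$ is preserved by reductions of logarithmic size, with a polylogarithmic loss of margin that does not depend on $\varepsilon$, $\theta$ or $r$ (Theorem 4.1). The size has optimal order as $\varepsilon\to0$ when all $n_i\ge3$ (Theorem 5.1).
* If $1<p<\infty$, or if $c>1/2$, logarithmic size is compatible with $\|S\|_p\le c$ whenever $\|T\|_p$ is below a constant depending on $p$, $c$ and $d$ (Theorem 4.2).
* If $\|T\|_2<1$ and $T$ acts on a block of dimension at least three, then reductions with $\||S|\|_p\le c<1/2$ and bounded amplification need size $\varepsilon^{-\Omega(1)}$ (Theorem 5.2). For $p\in\{1,\infty\}$ we have $\||S|\|_p=\|S\|_p$, so $1/2$ is the threshold in these norms.

The closest earlier result is the polyhedral approximation of the second-order cone by Ben-Tal and Nemirovski [2], which has the optimal size $O(n\log(1/\varepsilon))$. It approximates the cone as a set and gives no bound on the conditioning of the resulting equation. Bondar and Vavasis [3] recently showed that its circuit imbalance, a different condition measure, grows exponentially with the number of steps. To our knowledge, no logarithmic-size reduction with conditioning independent of $\varepsilon$ was known.

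Several of our tools are borrowed. Folding by reflections comes from [2], see also [8], and the dyadic expansion of the square comes from Yarotsky [14]. Lemma 2.1 is a form of the small-gain calculus, which is also used for implicit neural networks [5, 13]. The variation of the derivative was used in [7, 11] to limit the expressive power of norm-constrained feedforward networks. The new steps are an almost lossless way to undo the folds, a Hadamard construction that passes below $1/2$, and a concentration estimate for the kinks of the solution of an AVE.

Section 2 introduces models and the rules for combining them. Section 3 constructs models of $|\cdot|_\theta$. The reductions are obtained in Section 4 and the lower bounds in Section 5. Section 6 lists what remains open.

## 2. Preliminaries

For a single block $x=(t,w)$, put $u=\|w\|_2$. The spectral factorization of the circular cone [10, 15] can be written as
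$$|x|_\theta=\Big(\hat t,\ \frac{\mu w}{u}\Big),\qquad \binom{\hat t}{\mu}=R_\theta\left|R_\theta\binom tu\right|,\qquad R_\theta=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}. \tag{4}$$
Here and below $0/0=0$. The matrix $R_\theta$ is orthogonal. Moreover $|\mu|\le u$, because
$$\mu=|t\sin\theta\cos\theta+u\sin^2\theta|-|t\sin\theta\cos\theta-u\cos^2\theta|.$$
On the open set $-u\tan\theta<t<u\cot\theta$, formula (4) becomes
$$|x|_\theta=\cos2\theta\,(t,-w)+\sin2\theta\,(u,\ tw/u). \tag{5}$$
The map $|\cdot|_\theta$ is twice a projection minus the identity, so it is nonexpansive in the Euclidean norm. Hence $X$ is well defined when $\|T\|_2<1$.

Fix $p\in[1,\infty]$ and $c\in(0,1)$. We write $\|\cdot\|$ for the $p$-norm and $p'$ for the conjugate exponent, and we always take $0<\varepsilon\le1/2$.

**Definition 2.1.** A *model* of size $N$ is a quadruple $\mathcal M=(S,P,Q,D)$ with $S\in\mathbb R^{N\times N}$ and $\|S\|<1$. It computes $\mathcal M(x)=Dx+Q|\xi|$, where $\xi$ is the unique solution of $\xi-S|\xi|=Px$. It has *gain* $\gamma$ if the vectors $y=Dx+Q\eta$ and $\xi=Px+S\eta$ satisfy
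$$\|(y/\gamma,\ \xi)\|\le\|(x,\ c\eta)\|\qquad\text{for all }x\text{ and }\eta. \tag{6}$$
It is an *$\varepsilon$-model* of a map $f$ on a cone $\Omega$ if $\|\mathcal M(x)-f(x)\|\le\varepsilon\|x\|$ on $\Omega$. We say that $f$ *has gain $\gamma$* if, for every $\varepsilon$, it has an $\varepsilon$-model of gain $\gamma$ and size $O(\log(1/\varepsilon))$.

Inequality (6) implies
$$\|S\|\le c,\qquad \|P\|\|Q\|\le\gamma. \tag{7}$$
Every model computes a positively homogeneous map. Multiplying both $\xi$ and $\eta$ by a positive constant does not change this map.

**Lemma 2.1.**

(a) *A model of gain $\gamma$ computes a $\gamma$-Lipschitz map.*

(b) *A nonzero linear map $L$ has an exact model of gain $\|L\|$. The entrywise absolute value has one of gain $1/c$.*

(c) *Given models of gains $\gamma_1$ and $\gamma_2$, their direct sum, composition and sum have models of gains $\max\{\gamma_1,\gamma_2\}$, $\gamma_1\gamma_2$ and $\gamma_1+\gamma_2$, respectively. The sizes add.*

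(d) *Let $\mathcal M$ have gain $\gamma$, and let $\gamma\|L\|\le\beta<1$. Define $z(x)$ by $z=x+L\mathcal M(z)$. Then $x\mapsto\mathcal M(z(x))$ has a model of the same size and of gain $\gamma/(1-\beta)$.*

**Proof.** For (a), apply (6) to the difference of two solutions and use $\|\Delta\eta\|\le\|\Delta\xi\|$. Part (b) and the direct sum are immediate.

For the composition, feed $y_1/\gamma_1$ to the second model and multiply its output $y_2$ by $\gamma_1$. Then
$$\|(y_2/\gamma_2,\xi_2,\xi_1)\|\le\|(y_1/\gamma_1,c\eta_2,\xi_1)\|\le\|(x,c\eta_1,c\eta_2)\|.$$
For the sum, put $\lambda_i=\gamma_i/(\gamma_1+\gamma_2)$ and write
$$\mathcal M_1(x)+\mathcal M_2(x)=(\gamma_1+\gamma_2)\sum_i\lambda_i^{1/p'}\gamma_i^{-1}\mathcal M_i(\lambda_i^{1/p}x).$$
The maps $x\mapsto(\lambda_i^{1/p}x)_i$ and $(y_i)_i\mapsto\sum_i\lambda_i^{1/p'}y_i$ have norm at most one, so the previous rules apply.

For (d), note that $\|LD\|<1$. Thus $z=x+L(Dz+Q\eta)$ determines $z$ linearly from $(x,\eta)$, and substitution gives the new model. Put $Y=\|y\|/\gamma$, so that $\|z\|\le\|x\|+\beta Y$. If $p<\infty$, then (6) and convexity give
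$$Y^p+\|\xi\|^p\le(1-\beta)^{1-p}\|x\|^p+\beta Y^p+c^p\|\eta\|^p.$$
If $p=\infty$, then (6) gives $\max\{Y,\|\xi\|\}\le\max\{\|x\|/(1-\beta),c\|\eta\|\}$. In both cases, multiplying $\xi$ and $\eta$ by $(1-\beta)^{1/p'}$ yields (6) with gain $\gamma/(1-\beta)$. ∎

These rules pass from models to maps. A map of gain $\gamma$ satisfies $\|f(x)\|\le\gamma\|x\|$. By (a), the errors of a direct sum, composition and sum are therefore at most $\max\{\varepsilon_1,\varepsilon_2\}$, $\gamma_2\varepsilon_1+\gamma_1\varepsilon_2$ and $\varepsilon_1+\varepsilon_2$.

In (d), suppose that $z\in\Omega$ solves $z=x+Lf(z)$, and let $\tilde z$ solve the same equation with $\mathcal M$ in place of $f$. Then
$$\|\mathcal M(\tilde z)-f(z)\|\le\beta\|\mathcal M(\tilde z)-f(z)\|+\varepsilon\|z\|,$$
so the error is at most $\varepsilon\|x\|/(1-\beta)^2$. Since models are globally Lipschitz, only the exact intermediate values need to lie in the relevant domains.

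## 3. Models of the absolute value function

We first treat the homogeneous square $q(z,s)=z^2/s$ on the cone $|z|\le s$. Both constructions use the following observation. Suppose that $W(\Omega)\subseteq\Omega$ and $f=U+f\circ W$ on $\Omega$, where $U$ and $W$ have exact models of gains $K$ and $\vartheta<1$. Then
$$\mathcal M_0=0,\qquad \mathcal M_{j+1}=U+\mathcal M_j\circ W \tag{8}$$
defines models of gain $K/(1-\vartheta)$ and size $O(j)$, with $f-\mathcal M_j=f\circ W^j$ on $\Omega$.

**Lemma 3.1.** *Let $0<\delta\le1$ and $\vartheta=\frac1{2c}+\frac\delta4<1$. Then $H_\delta(z,s)=z^2/(2\delta s)$ has gain $\vartheta/(1-\vartheta)$ on $|z|\le\delta s$, with an absolute constant in the size bound. In particular, $q$ has finite gain if $c>1/2$.*

**Proof.** Put
$$U(z,s)=\frac{|z|}2-\frac{\delta s}8,\qquad W(z,s)=\Big(\frac{|z|}2-\frac{\delta s}4,\ \frac s4\Big).$$
Both maps have gain $\vartheta$ by Lemma 2.1, and $W$ preserves the domain. Expanding the square gives $H_\delta=U+H_\delta\circ W$. The error in (8) is at most $4^{-j}s$. Finally, $q(z,s)=2H_\delta(z,s/\delta)$. ∎

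**Lemma 3.2.** *If $1<p<\infty$, then $q$ has finite gain for every $c\in(0,1)$.*

**Proof.** It suffices to treat $G(z,s)=z-z^2/s$ on $0\le z\le s$, since $q(z,s)=|z|-G(|z|,s)$.

Let $k$ be a power of two and $z_i=is/k$. The piecewise linear interpolant of $G(\cdot,s)$ at $z_0,\dots,z_k$ is
$$U(z,s)=\frac{k-1}{2k}\,s-\frac1k\sum_{i=1}^{k-1}|z-z_i|,$$
which has gain $1+2/c$. Let $\omega=\min_i|z-z_i|$. The interpolation error is $\omega(s/k-\omega)/s$. Hence
$$G=U+G\circ W,\qquad W(z,s)=(\omega/k,\ s/k^2),$$
and $W$ preserves the domain. It remains to make the gain of $W$ small.

Consider the vector $\zeta\in\mathbb R^k$ of tent functions
$$\zeta_i=\tfrac12|z-z_{i-1}|+\tfrac12|z-z_i|-\big|z-\tfrac12(z_{i-1}+z_i)\big|.$$
It is obtained from $(z,s)$ by a linear map of norm at most $2(2k+1)^{1/p}\le6k^{1/p}$, an absolute value, and a linear map of norm at most $2$. So $\zeta$ has gain $12k^{1/p}/c$.

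One entry of $\zeta$ equals $\omega$ and all the others vanish. Consequently, if $\mathsf H$ is a $k\times k$ Hadamard matrix, every entry of $|\mathsf H\zeta|$ equals $\omega$, and
$$\omega=\frac1k\sum_i|(\mathsf H\zeta)_i|.$$
We have $\|\mathsf H\|_1=\|\mathsf H\|_\infty=k$ and $\|\mathsf H\|_2=\sqrt k$. The Riesz–Thorin theorem gives $\|\mathsf H\|_p\le k^{1-\alpha}$ with $\alpha=\min\{1/p,1/p'\}>0$. Averaging has norm $k^{-1/p}$. Therefore $W$ has gain
$$12c^{-2}k^{-\alpha}+k^{-2}.$$
Choose $k$ so that this is at most $1/2$ and apply (8). The error is at most $k^{-2j}s$. ∎

In the rest of this section, $x=(t,w)$ is one block of dimension $m$, with $3\le m\le d$. Smaller blocks can be padded with zeros. Write $w=(s,v)$ with $v\in\mathbb R^{m-2}$, and put
$$\Omega_h=\{(t,s,v):\ \|v\|_2\le hs\},\qquad 0<h\le1.$$
A *fold* is a map $x\mapsto x_\perp+E|E^Tx|$, where the columns of $E$ are orthonormal and orthogonal to the axis of the cone, and $x_\perp=x-EE^Tx$. Folds preserve $t$ and $u=\|w\|_2$. The next lemma is the construction of [2].

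**Lemma 3.3.** *There is a composition of $O(\log d\,\log(d/h))$ folds, with $O(m\log(d/h))$ columns in total, that maps $\mathbb R^m$ into $\Omega_h$.*

**Proof.** In a coordinate plane, fold onto the upper half-plane and then repeatedly fold along the bisector of the remaining sector. After $k\ge2$ folds, the polar angle lies in $[0,\pi2^{1-k}]$. The first coordinate is then nonnegative, and the second lies in $[0,\pi2^{1-k}u]$.

Apply this simultaneously to disjoint pairs of coordinates of $w$. Set the second coordinate of each pair aside and repeat with the remaining ones. After $\lceil\log_2(m-1)\rceil$ rounds and $m-2$ pairings, one coordinate $s\ge0$ remains, and $\|v\|_2\le\sqrt d\,\pi2^{1-k}u$. For some $k=O(\log(d/h))$ this is at most $hu/2$. Then $s\ge u/2$, and so $\|v\|_2\le hs$. ∎

**Lemma 3.4.** *Suppose that $q$ has gain $K\ge1$ and $dhK\le1$. Then $g=u-s$ has gain $dhK$ on $\Omega_h$. Its models use $m-1$ copies of a model of $q$.*

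**Proof.** We have $0\le g\le\|v\|_2\le hs$ and $(s+g)^2=s^2+\|v\|_2^2$. Thus
$$g=\frac h2\Big(\sum_jq(v_j,hs)-q(g,hs)\Big). \tag{9}$$
Let $Z=(v_1,hs,\dots,v_{m-2},hs,g,hs)$, and let $F$ be the direct sum of $m-1$ copies of $q$. By (9), $Z=L_0x+LF(Z)$ with $\|L_0\|\le1$ and $\|L\|\le dh/2$. Lemma 2.1(d) shows that $x\mapsto F(Z)$ has gain $2K$. Now use (9) again. ∎

**Proposition 3.1.** *If $1<p<\infty$ or $c>1/2$, then $|\cdot|_\theta$ has finite gain on $\mathbb R^m$. The gain and the constant in the size bound depend only on $p$, $c$ and $d$.*

**Proof.** By Lemmas 3.1 and 3.2, $q$ has a finite gain $K\ge1$. Apply Lemmas 3.3 and 3.4 with $h=1/(dK)$. They show that $x\mapsto u$ has finite gain on all of $\mathbb R^m$. By (4), so do $\hat t$ and $\mu$. Since $|w_j\pm\mu|\le2u$, the remaining coordinates of $|x|_\theta$ are
$$\frac{\mu w_j}{u}=\frac12\big(q(w_j+\mu,2u)-q(w_j-\mu,2u)\big).$$
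The aperture enters only through $R_\theta$, and $\|R_\theta\|\le2$. ∎

To cover every $T$ with $\|T\|_2<1$, we need a gain close to $1$. From here to the end of the section, $p=2$ and $c=1-\tau$ with $0<\tau\le1/100$. All implied constants are absolute.

**Lemma 3.5.** *Let $h=\tau^3/(2d)$. On $\Omega_h$, the map $|\cdot|_\theta$ has $\varepsilon$-models of gain $1+O(\tau)$ and size $O(m\log(1/\varepsilon))$.*

**Proof.** By Lemma 3.1, $q=2H_1$ has gain $7$, and $H_\tau$ has gain $1+O(\tau)$. By Lemma 3.4, $g$ has gain $\tau$.

We claim that the product $\Pi(v,\tau\mu,\tau u)=\mu v/u$ has gain $1+O(\tau)$ on the cone where $|\mu|\le u$ and $\|v\|_2\le hu$. Put $\delta=\tau/(2d)$, $a=\tau\delta\mu$ and $\sigma=(1+\tau)\delta u$. Then $|a\pm v_j|\le\tau\sigma$, and
$$\frac{\mu v_j}u=\frac{1+\tau}{\sqrt2}\left[H_\tau\Big(\frac{a+v_j}{\sqrt2},\frac\sigma{\sqrt2}\Big)-H_\tau\Big(\frac{a-v_j}{\sqrt2},\frac\sigma{\sqrt2}\Big)\right].$$
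The arguments of all these copies of $H_\tau$ depend linearly on $(v,\tau\mu,\tau u)$. Their total squared norm is at most
$$\|v\|^2+d(a^2+\sigma^2)\le\|(v,\tau\mu,\tau u)\|^2.$$
The final linear map has norm $1+\tau$. This proves the claim.

It follows that each of the maps
$$(t,s,v)\mapsto(t,u,v,\tau u)\mapsto(\hat t,\mu,v,\tau\mu,\tau u)\mapsto(\hat t,\mu,\mu v/u)$$
has gain $1+O(\tau)$. The first uses $u=s+g$, the second uses (4), and the third uses $\Pi$.

To obtain $|x|_\theta$, subtract $\mu g/u=\Pi(g,\tau\mu,\tau u)$ from the second coordinate. This term has gain $O(\tau)$, because $x\mapsto(g,\tau\mu,\tau u)$ does.

We have used $O(m)$ squares. Apart from direct sums, we have applied the rules of Section 2 a bounded number of times, with bounded gains and with $\beta\le1/2$ in (d). The error therefore grows by only a constant factor. ∎

**Proposition 3.2.** *There is an absolute constant $C$ with the following property. For $0<\lambda\le1$, put $\tau=\lambda/(C\log^2(d/\lambda))$. Then $|\cdot|_\theta$ has $\varepsilon$-models on $\mathbb R^m$ of gain $1+\lambda/2$ and size $O(m\log(d/(\lambda\varepsilon)))$.*

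**Proof.** *Undoing one fold.* Let $x^+$ be the image of $x$ under a fold, and put $y=|x|_\theta$ and $y^+=|x^+|_\theta$. Choose a diagonal sign matrix $\Sigma$ with $|E^Tx|=\Sigma E^Tx$. By (4),
$$y_\perp=y^+_\perp,\qquad E^Ty=\Sigma E^Ty^+,\qquad |E^Ty^+|\le|E^Tx|.$$
For $0<\beta\le1$, define
$$\xi_\pm=(E^Tx\pm\beta E^Ty^+)/\sqrt2. \tag{10}$$
Then $\eta_\pm=|\xi_\pm|$ equals $\Sigma\xi_\pm$, and hence
$$x^+=x_\perp+\frac{E(\eta_++\eta_-)}{\sqrt2},\qquad y=y^+_\perp+\frac{E(\eta_+-\eta_-)}{\sqrt2\,\beta}. \tag{11}$$
Thus the same absolute values fold the input and unfold the output.

Now take a model of gain $\gamma\ge1$, with input $x^+$, output $y^+$ and internal variables $\xi^0,\eta^0$. Set $\beta=c/\gamma$ and adjoin the linear equations (10) and (11). This defines a model with input $x$, output $y$, and
$$\xi=(\xi_+,\xi_-,c\xi^0),\qquad\eta=(\eta_+,\eta_-,c\eta^0).$$
For arbitrary $x$ and $\eta$, equations (10), (11) and (6) give
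$$\begin{aligned}
\|\xi_+\|^2+\|\xi_-\|^2&=\|E^Tx\|^2+\beta^2\|E^Ty^+\|^2,\\
\|\eta_+\|^2+\|\eta_-\|^2&=\|E^Tx^+\|^2+\beta^2\|E^Ty\|^2,\\
\|c\xi^0\|^2-c^2\|c\eta^0\|^2&\le c^2\|x^+\|^2-\beta^2\|y^+\|^2.
\end{aligned}$$
Combining them, we get
$$\begin{aligned}
\|\xi\|^2-c^2\|\eta\|^2&\le\|E^Tx\|^2+c^2\|x_\perp\|^2-\beta^2\|y_\perp\|^2-c^2\beta^2\|E^Ty\|^2\\
&\le\|x\|^2-c^2\beta^2\|y\|^2.
\end{aligned}$$
So the new model has gain $\gamma/c^2$.

*Gain.* Start with an $\varepsilon'$-model from Lemma 3.5. Apply the construction to each of the $J=O(\log d\,\log(d/\tau))$ folds of Lemma 3.3, beginning with the last. The resulting gain is
$$\Gamma=(1+O(\tau))c^{-2J}=\exp(O(\tau J)).$$
Our choice of $\tau$ gives $\tau J=O(\lambda C^{-1}\log C)$. Hence $\Gamma\le1+\lambda/2$ when $C$ is large.

*Accuracy.* Fix $x$ and define a trial vector $\bar\eta$. For each fold, use the values $|\xi_\pm|$ computed from the exact inputs and outputs of $|\cdot|_\theta$. For the innermost model, use its own solution at the exactly folded input. Include the scale factors, which are powers of $c$.

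Evaluate all linear equations at $\eta=\bar\eta$. By (11), every intermediate input is exact. The innermost output has error at most $\varepsilon'\|x\|$. Each application of (11) keeps one orthogonal component of the output and replaces the other by its exact value, so this error does not grow. By (10), each fold then contributes a residual of norm at most $\varepsilon'\|x\|$. Thus
$$\big\|\bar\eta-|Px+S\bar\eta|\big\|\le\sqrt J\,\varepsilon'\|x\|.$$
The map $\eta\mapsto|Px+S\eta|$ is a contraction with factor $1-\tau$. Its fixed point therefore lies within $\sqrt J\varepsilon'\|x\|/\tau$ of $\bar\eta$, and the output error is at most $(1+\Gamma\sqrt J/\tau)\varepsilon'\|x\|$.

Choose $\varepsilon'$ to make this equal to $\varepsilon\|x\|$. The size is $O(m\log(1/\varepsilon')+m\log(d/\tau))$, which gives the stated bound. ∎

## 4. Reduction to standard absolute value equations

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $\theta$, all block dimensions, all $T$ with $\|T\|_2\le\rho<1$ and all $\varepsilon\in(0,1/2]$, equation (2) has a reduction (3) in the Euclidean norm with*
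$$N\le Cn\log\frac d{(1-\rho)\varepsilon},\qquad 1-\|S\|_2\ge\frac{1-\rho}{C\log^2\frac d{1-\rho}},\qquad \|P\|_2\|Q\|_2\le\frac3{1-\rho}.$$

**Proof.** Put $\lambda=1-\rho$. Apply Proposition 3.2 to every block, with accuracy $\lambda^2\varepsilon/4$, and take the direct sum. Since $\rho(1+\lambda/2)\le1-\lambda/2$, Lemma 2.1(d) applies with $L=-T$ and $\beta=1-\lambda/2$. It gives an $\varepsilon$-model of $b\mapsto|X(b)|_\theta$ with gain $3/\lambda$. As $X(b)=b-T|X(b)|_\theta$, replace $(Q,D)$ by $(-TQ,I-TD)$ and use (7). ∎

**Theorem 4.2.** *Let $p\in[1,\infty]$ and $c\in(0,1)$, and suppose that $1<p<\infty$ or $c>1/2$. There are constants $\rho_0>0$ and $C$, depending only on $p$, $c$ and $d$, with the following property. If $\|T\|_p\le\rho_0$, then (2) is uniquely solvable, and for every $\varepsilon\in(0,1/2]$ it has a reduction in the $p$-norm with*
$$N\le Cn\log(1/\varepsilon),\qquad\|S\|_p\le c,\qquad\|P\|_p\|Q\|_p\le1.$$

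**Proof.** By Proposition 3.1 and the direct sum rule, $|\cdot|_\theta$ has a gain $\gamma=\gamma(p,c,d)\ge1$ on $\mathbb R^n$. As a limit of its models, it is $\gamma$-Lipschitz. Take $\rho_0=1/(2\gamma)$, so that (2) is a contraction equation. Lemma 2.1(d) gives $b\mapsto|X(b)|_\theta$ the gain $2\gamma$. Replacing $(Q,D)$ by $(-TQ,I-TD)$ gives amplification at most $2\gamma\rho_0=1$. ∎

For $p=2$ and $c<1/3$, Newton's method converges globally on all the resulting standard equations [1]. Its linear rate is at most $2c/(1-c)$, whatever the value of $\varepsilon$.

## 5. Lower bounds

A model is linear on each of at most $2^N$ polyhedral cones, namely the sets $\{x:\Sigma(I-S\Sigma)^{-1}Px\ge0\}$ with $\Sigma$ a diagonal sign matrix. These cones cover the space. A standard volume argument, analogous to the lower bound in [2], now shows that the size in Theorem 4.1 has the right order.

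**Theorem 5.1.** *Let all $n_i\ge3$, and let $T=\rho I$ with $0<\rho<1$. Every Euclidean reduction with $\|S\|_2<1$, whatever its amplification, satisfies*
$$N\ge\frac{n-2r}2\log_2\frac{\rho\sin2\theta}{300\,\varepsilon}.$$

**Proof.** Moreau's decomposition gives
$$X(b)=\frac{b-\rho|b|_\theta}{1-\rho^2}. \tag{12}$$
Put $m_i=n_i-2$, $M=n-2r$ and $\varepsilon'=\varepsilon/(\rho\sin2\theta)$. Restrict $b$ to vectors with blocks $(0,\sqrt{m_i},v_i)$, where $v=(v_i)_i\in[-1,1]^M$. Then $\|b\|_2\le\sqrt{2M}$.

Add the axial coordinates of the output with weights $\sqrt{m_i}$. By (5) and (12), a multiple of this sum approximates
$$\varphi(v)=\sum_i\sqrt{m_i}\sqrt{m_i+\|v_i\|_2^2}$$
within $\sqrt2M\varepsilon'$. The approximant is affine on each of at most $2^N$ convex sets covering the cube.

On the cube, $\nabla^2\varphi\succeq2^{-3/2}I$. If $v$ and $v'$ lie in the same convex set, taking the second difference at their midpoint gives
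$$2^{-3/2}\|v-v'\|_2^2/4\le4\sqrt2M\varepsilon'.$$
So each set lies in a ball of radius $8\sqrt{M\varepsilon'}$, whose volume is at most $(128\pi e\,\varepsilon')^{M/2}$. Hence $2^M\le2^N(128\pi e\,\varepsilon')^{M/2}$. The claim follows from $32\pi e<300$. ∎

The next theorem shows that the restriction on $(p,c)$ in Theorem 4.2 is necessary, apart from the endpoint $c=1/2$.

**Theorem 5.2.** *Suppose that $\|T\|_2<1$ and that $T$ has a nonzero column in a block of dimension at least three. Let $p\in[1,\infty]$ and $0<c<1/2$. There is a constant $K\ge2$, depending only on the equation, $p$ and $c$, with the following property. Every reduction in the $p$-norm with $\||S|\|_p\le c$ and $\|P\|_p\|Q\|_p\le\kappa$, where $\kappa\ge1$, satisfies*
$$N+1\ge(K\varepsilon)^{-1/(2j)},\qquad j=\left\lceil\frac{\log(K\kappa)}{\log((1-c)/c)}\right\rceil.$$

**Proof.** *Step 1: a curved coordinate.* Consider an open ball on which (5) holds in every block of dimension at least two and all scalar blocks are nonzero. There $F(x)=x+T|x|_\theta$ is smooth with invertible Jacobian.

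In a block of dimension at least three, the functions $u$ and $tw_l/u$ are linearly independent modulo affine functions. Indeed, if $\alpha u+t\langle a,w\rangle/u$ is affine, differentiation in $t$ shows that $\langle a,w\rangle/u$ is locally constant. This forces $a=0$, and then $\alpha=0$. Hence $F$ is not affine on the ball, and neither is its smooth inverse $X$ on the image.

By homogeneity, we can therefore choose a segment $b(t)=b_0+tb_1$, $0\le t\le1$, with $\|b(t)\|\le1$, and a signed coordinate $\varphi(t)$ of $X(b(t))$ with $\varphi''\ge m_0>0$. The corresponding signed coordinate $\psi$ of the model satisfies $|\psi-\varphi|\le\varepsilon$.

*Step 2: kinks and crossings.* The solution $\xi(t)$ of the standard AVE is continuous and piecewise affine, with finitely many pieces. For such a scalar function $f$ and a set $G\subseteq(0,1)$, put
$$V(f,G)=\sum_{t\in G}|f'(t+)-f'(t-)|.$$
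Call $t$ a *crossing* of $\xi_i$ if $\xi_i(t)=0$ and the two one-sided slopes are nonzero and have the same sign. Its *weight* is twice the smaller of their moduli. Let $\mathsf v_i(G)=V(\xi_i,G)$, and let $\mathsf w_i(G)$ be the total weight of the crossings of $\xi_i$ in $G$.

At a zero of $\xi_i$, the slope of $|\xi_i|$ jumps by $|\xi_i'(t+)|+|\xi_i'(t-)|$. It follows that $V(|\xi_i|,G)=\mathsf v_i(G)+\mathsf w_i(G)$. Since $Pb(t)$ is affine, the AVE gives the entrywise inequality
$$\mathsf v(G)\le|S|\big(\mathsf v(G)+\mathsf w(G)\big). \tag{13}$$

Let $2a_1,\dots,2a_k$ be the weights of the successive crossings of $\xi_i$ in an open interval $I$. Between two consecutive crossings, $\xi_i'$ has mean zero and so takes both signs. Its variation there is therefore at least $a_l+a_{l+1}$. Summing over $l$ gives
$$\mathsf w_i(I)\le\mathsf v_i(I)+\max_l2a_l, \tag{14}$$
where the maximum is zero if there are no crossings.

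*Step 3: few points carry most of the variation.* Let $\ell_i=\sup_t|\xi_i'(t)|$. Then $\ell\le|Pb_1|+|S|\ell$ and $\|b_1\|\le2$, so $\|\ell\|\le4\|P\|$. For $G_0=(0,1)$, inequalities (13) and (14) give $\mathsf v(G_0)\le2|S|(\mathsf v(G_0)+\ell)$. Hence
$$\|\mathsf v(G_0)\|\le\frac{4\|P\|}{1-2c}.$$

Obtain $G_{j+1}$ from $G_j$ as follows. In every component interval and for every $i$, delete one crossing of $\xi_i$ of largest weight, if there is one. Then $G_j$ has at most $(N+1)^j$ components, and (14) gives $\mathsf w(G_{j+1})\le\mathsf v(G_j)$. By (13),
$$\|\mathsf v(G_{j+1})\|\le\chi\|\mathsf v(G_j)\|,\qquad\chi=\frac c{1-c}<1.$$
Each row of $Q$ has dual norm at most $\|Q\|$. Consequently, for $j\ge1$,
$$V(\psi,G_j)\le\|Q\|\,\|\mathsf v(G_j)+\mathsf w(G_j)\|\le\frac{8\kappa\chi^{j-1}}{1-2c}. \tag{15}$$

*Step 4: the variation must be spread out.* Let $I$ be an open interval of length $h\ge h_0:=\sqrt{32\varepsilon/m_0}$. The second difference of $\psi$ at the endpoints and midpoint of $I$ is at least $m_0h^2/4-4\varepsilon\ge m_0h^2/8$. It is also at most $hV(\psi,I)/2$. Thus $V(\psi,I)\ge m_0h/4$.

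The components of $G_j$ shorter than $h_0$ have total length at most $(N+1)^jh_0$. Therefore
$$V(\psi,G_j)\ge\frac{m_0}4\big(1-(N+1)^jh_0\big). \tag{16}$$
Take
$$K=\max\Big\{2,\ \frac{128}{m_0},\ \frac{64}{m_0\chi(1-2c)}\Big\}.$$
For the value of $j$ in the statement, the right side of (15) is at most $m_0/8$. Then (16) gives $(N+1)^jh_0\ge1/2$, that is, $(N+1)^{2j}\ge m_0/(128\varepsilon)$. ∎

**Remark 5.1.** Theorem 5.2 also applies to $p=2$. For a fixed equation as in that theorem, the reductions of Theorem 4.2 can have very small $\|S\|_2$, but they must satisfy $\liminf_{\varepsilon\to0}\||S|\|_2\ge1/2$. Cancellation between entries of $S$, which the Hadamard matrix supplies, is therefore unavoidable.

**Remark 5.2.** The exponent in Theorem 5.2 must depend on $\kappa$. Let $p\in\{1,\infty\}$. The gains of $U$ and $W$ in Lemma 3.2 are still bounded independently of $k$. Stop (8) after a fixed number $j$ of steps, and take $k$ of order $\varepsilon^{-1/(2j)}$. This gives models of $q$ of size $O(\varepsilon^{-1/(2j)})$ whose gain depends only on $j$ and $c$. The proof of Proposition 3.1 and formula (12) then give reductions of this size and of bounded amplification for $T=\rho I$.

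## 6. Concluding remarks

Under the singular value condition of [10], circular cones can be replaced by scalar absolute values at logarithmic cost, and the conditioning does not deteriorate with the accuracy. Entrywise bounds below $1/2$ cannot be reached in this way: with bounded amplification, they cost a power of $1/\varepsilon$.

We have not settled the endpoint $c=1/2$ for $p\in\{1,\infty\}$. We also do not know whether the logarithmic loss of margin in Theorem 4.1 is necessary, or how large $\rho_0$ can be in Theorem 4.2.
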